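\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\MI}{\mathrm{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\eff}{eff}
\allowdisplaybreaks

\begin{document}

\title{\bf Functional Regression with Partitioned Longitudinal Outcomes: Exact Efficiency Limits for Distributed and Streaming Estimation}
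\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long records from wearable devices can be analyzed by cutting them into blocks of time and combining block summaries. We determine how much statistical efficiency any such analysis can keep. The setting is Gaussian linear functional regression with baseline covariates, $N$ participants, $M$ outcomes per participant, $J$ blocks of comparable size, and an unknown covariance that lies within factors $1\pm\rho$ of its block diagonal. We find the best worst-case efficiency for a contrast, relative to generalized least squares, over all procedures in which each block sends $b$ bits in a fixed number $r$ of rounds. When $M=o(N)$, and under regularity conditions, its limit is $1-\rho^2$ for $\log N\ll b\ll M$, is $1-T_{2r}(1/\rho)^{-2}$ for $M\log N\ll b\ll M^2/J$, and is one for $b\gg (M^2/J)\log N$. Here $T_k$ is the Chebyshev polynomial. Combinations of block scores built from fixed working correlation bases cannot pass the first level, while an explicit estimator reaches the second. The same three levels govern $r$ passes over time with limited memory, provided that the number of coefficients is fixed, $J$ diverges and the contrast is not concentrated at the start of the record. With one covariate, the one-pass limit is already forced by a rank-one covariance between past and future.
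\end{abstract}

\noindent{\it Keywords:} Communication constraints, Divide and conquer, Generalized method of moments, Relative efficiency, Streaming data.

\section{Introduction}\label{s:intro}

Wearable devices record thousands of outcomes on each participant in a study. In the accelerometer data from the National Health and Nutrition Examination Survey analyzed by \citet{mh}, each of $N=2772$ participants contributes $M=10080$ activity counts. A linear model for data of this kind is
\begin{equation}\label{e:intro}
\E\{Y_i(t)\}=\eta_1+\eta_2\,\mathrm{Age}_i+\eta_3\,\mathrm{Sex}_i+\beta(t)\,\mathrm{BMI}_i,
\end{equation}
where $\beta$ is a spline and the covariance of $Y_i(\cdot)$ is unspecified. Generalized least squares (GLS) is the natural benchmark, but it requires an $M\times M$ matrix to be estimated and inverted.

Outcome partitioning avoids that step. \citet{hs} fit a model on each block of outcomes and merge the dependent fits by the generalized method of moments \citep{hansen}. \citet{mh} develop this approach for functional regression. Their smooth constrained meta (SCM) estimator uses quadratic inference functions \citep{qu} within blocks and a single combination step. \citet{luo} treat blocks that arrive sequentially. The ambition of this work is to match the efficiency of a non-distributed analysis, even for records that keep growing. The guarantee proved for SCM is narrower: it is optimal among estimators based on the same moment conditions. This leaves open whether other summaries would do better, and whether any short summaries can do as well as the full data.

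We answer both questions for the Gaussian linear model with baseline covariates, in the worst case over covariances within factors $1\pm\rho$ of their block diagonal. Let $T_k$ be the Chebyshev polynomial of the first kind and put
\begin{equation}\label{e:Ek}
\cE_k=1-\frac{1}{T_k(1/\rho)^2},\qquad\text{so that}\qquad \cE_1=1-\rho^2,\quad \cE_2=\frac{4(1-\rho^2)}{(2-\rho^2)^2}.
\end{equation}
For $M=o(N)$, fixed $r$ and the regularity conditions of Section~\ref{s:theory}, we make three contributions.
(i) We construct an estimator that sends a bounded number of values per participant and block, and has efficiency at least $\cE_{2r}$ after $r$ rounds. The worst-case efficiency of SCM with long blocks is at most $\cE_1$.
(ii) We show that $\cE_{2r}$ cannot be exceeded by any $r$-round procedure that sends $o(M^2)$ bits in total, whatever its messages are. We also locate, up to a logarithmic factor, the budgets at which the optimum rises from $\cE_1$ to $\cE_{2r}$ and from $\cE_{2r}$ to one.
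(iii) We prove the same result for $r$ passes over time with limited memory, when there are many blocks, a fixed number of coefficients and little weight on the start of the record. For one pass and one covariate, a single canonical correlation between past and future is enough to make full efficiency cost quadratic memory.

The degree is $2r$ because a single contrast does not require the GLS weights to be computed. It is a bilinear form in the design and the mean outcome, and each round can advance the computation from both ends. The lower bound shows that nothing more is possible. It builds a covariance under which a share $1-\cE_{2r}$ of the Fisher information can be reached only through a product of $2r+1$ unknown rotations held by different blocks.

Several literatures bear on these results. The value $\cE_1$ is the classical Kantorovich bound for the efficiency of least squares \citep[see][]{bw}. Fisher information under communication constraints is studied by \citet{barnes} for independent samples held by different machines. When coordinates are split, \citet{hadar} find the exact cost of estimating one correlation, and \citet{rahmani} find nearly sharp rates for a covariance matrix. In our problem the covariance is a nuisance, and the question concerns the constant in a parametric rate. Chebyshev polynomials govern the solution of linear systems from matrix-vector products \citep{nem,dem,shamir}, and degree doubling for bilinear forms is standard in numerical analysis \citep{gm}. Those lower bounds restrict access to the matrix, whereas a block may send any function of its data. For distributed optimization, \citet{as} prove multi-round lower bounds under a span assumption and a one-round bound without it. None of these results gives the efficiency attainable with partitioned outcomes.

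Section~\ref{s:setup} gives the model and the two classes of procedures. Section~\ref{s:est} constructs the estimator, Section~\ref{s:theory} states the results, and Section~\ref{s:disc} discusses their scope. All proofs are in the Appendix.

\section{Problem Setup}\label{s:setup}

We observe independent vectors
\begin{equation}\label{e:model}
Y_i\sim\cN\Big(\sum_{u=1}^q x_{iu}F_u\theta,\ \Sigma\Big)\quad\text{in }\R^M,\qquad i=1,\dots,N.
\end{equation}
The baseline covariates $x_{iu}$ and the matrices $F_u\in\R^{M\times p}$ are known to all blocks. In \eqref{e:intro}, the nonzero columns of $F_u$ are constant vectors or B-splines, so continuity constraints are built into the basis. After a linear change of covariates we may assume that $\sum_i x_{iu}x_{iu'}$ equals $N$ if $u=u'$ and zero otherwise. Let $F\in\R^{qM\times p}$ stack $F_1,\dots,F_q$. A matrix with $M$ columns acts on a stacked vector by acting on each of its $q$ parts. The target is a contrast $\psi=c^\top\theta$ with $\|c\|=1$, for instance a multiple of $\eta_2$ or of $\beta(t_0)$. With $\Sigma$ known, its GLS estimator has variance
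\[
v(\Sigma)=c^\top(NF^\top\Sigma^{-1}F)^{-1}c .
\]

Time is partitioned into $J$ consecutive blocks, the largest of size $M_*$. Block $j$ holds the outcomes of all participants at its own time points. Let $D$ be the block diagonal part of $\Sigma$. For $0<\rho<1$ and a constant $K\ge1$, define
\[
\mathcal S_\rho=\{\Sigma:\ (1-\rho)D\preceq\Sigma\preceq(1+\rho)D,\ \ K^{-1}I\preceq D\preceq KI\}.
\]
The worst-case efficiency of an estimator is
\[
\eff(\hpsi)=\inf_{\|\theta\|\le1,\ \Sigma\in\mathcal S_\rho}\ \frac{v(\Sigma)}{\E(\hpsi-\psi)^2}.
\]

In a \emph{distributed procedure}, all blocks simultaneously post a message in each of $r$ rounds. A message is any function of the block's data, the messages of earlier rounds and a shared random seed. It is a word in a prefix-free code determined by the earlier rounds and the seed. Each block posts at most $b$ bits in total. The estimate is a function of the messages and the seed. We write $e_{\rm dist}(r,b)$ for the supremum of $\eff$ over these procedures.

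A \emph{streaming procedure} reads the blocks in time order, $r$ times over, and carries a state of $s$ bits from one block to the next. The new state is any function of the old state, the current block, the position in the stream and a random seed. The estimate is a function of the last state and the seed. The supremum of $\eff$ is now written $e_{\rm str}(r,s)$. Neither class restricts computation. We write $a\ll b$ for $a=o(b)$.

\medskip\noindent
\textit{Two-Day Example}: Take $p=q=1$, $x_{i1}=1$, $F=(1,\dots,1)^\top$ and one block for each of two days. Then $\psi$ is the mean level, and $\rho$ bounds the largest canonical correlation between the days.

\section{Distributed and Combined Estimation}\label{s:est}

\subsection{Local Standardization}\label{ss:local}

Fix an orthogonal $N\times N$ matrix whose first $q$ rows are $N^{-1/2}(x_{1u},\dots,x_{Nu})$, and let every block apply it to its data. This gives $N$ independent Gaussian rows with covariance $\Sigma$. Row $u\le q$ has mean $\sqrt N F_u\theta$, and the other rows have mean zero. Let $y$ stack the first $q$ rows divided by $\sqrt N$, so that $\E y=F\theta$. Let $R\in\R^{n\times M}$ consist of $n\le N-q$ of the other rows.

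Put $\hS=R^\top R/n$, with block diagonal part $\hD$, and define
\[
\tF=\hD^{-1/2}F,\qquad \ty=\hD^{-1/2}y,\qquad A=n^{-1/2}R\hD^{-1/2},\qquad \hC=A^\top A .
\]
Block $j$ can compute its own parts $\tF_j$, $\ty_j$ and $A_j$. The matrices $\hS$ and $\hC$ are never formed.

\subsection{Distributed Step}

Let $W=(\tF^\top\tF)^{-1}$ and
\[
z=\tF Wc,\qquad W_0=W-\frac{Wcc^\top W}{c^\top Wc},\qquad P=I-\tF W_0\tF^\top,\qquad \hC_P=P\hC P .
\]
The matrix $P$ removes the nuisance directions. It is the orthogonal projection onto $\mathrm{span}(z)\oplus\mathrm{range}(\tF)^\perp$.

In the first round, block $j$ posts $\tF_j^\top(\tF_j,\ty_j)$ and $A_j(\tF_j,\ty_j)$, omitting columns of $\tF_j$ that are zero. The entries of $A_j\tF_j$ play the role of participant-level block scores. The vector $A_j\ty_j$ is the new ingredient. Summing the messages over $j$ makes $W$, $z^\top\ty$ and the vectors
\[
a_1=Az,\qquad a_1'=AP\ty
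\]
available to all blocks. In round $t+1$, block $j$ posts $A_jA_j^\top a_t$ and $A_jA_j^\top a'_t$. These messages give
\[
a_{t+1}=APA^\top a_t=\sum_{j}A_jA_j^\top a_t-(A\tF)W_0(A\tF)^\top a_t ,
\]
and likewise $a'_{t+1}=APA^\top a'_t$.

\subsection{Combination Step}

For $1\le t,t'\le r$,
\begin{equation}\label{e:double}
a_t^\top a_{t'}=z^\top\hC_P^{\,t+t'-1}z,\qquad a_t^\top a'_{t'}=z^\top\hC_P^{\,t+t'-1}\ty .
\end{equation}
Define the polynomial $\varphi_k$, of degree $k-1$, and the estimator $\hpsi_k$ by
\begin{equation}\label{e:est}
\lambda\varphi_k(\lambda)=1-\frac{T_k\{(1-\lambda)/\rho\}}{T_k(1/\rho)},\qquad
\hpsi_k=\|z\|^2\,\frac{z^\top\varphi_k(\hC_P)\,\ty}{z^\top\varphi_k(\hC_P)\,z},
\end{equation}
truncated to $[-1,1]$. By \eqref{e:double}, $\hpsi_{2r}$ is available after $r$ rounds. Only sums of messages are used, so it is also available after $r$ passes. Since $\varphi_1=1$, the estimator $\hpsi_1$ treats the blocks as independent and needs only the messages $\tF_j^\top(\tF_j,\ty_j)$. Since $\varphi_2(\lambda)$ is proportional to $2-\lambda$, the one-round estimator $\hpsi_2$ does not depend on $\rho$.

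\medskip\noindent
\textit{Two-Day Example continued}: Here $P=I$, and $\hpsi_2$ is the weighted mean with weight matrix $2\hD^{-1}-\hD^{-1}\hS\hD^{-1}$. Each day posts two scalars and two numbers per participant.

\section{Asymptotic Theory}\label{s:theory}

Limits are taken as $N\to\infty$, with $\rho$, $q$, $K$ and an integer $d$ fixed. The partition, the design and the contrast may depend on $N$. We assume throughout:
\begin{itemize}
\item[(A1)] $N^{1/K}\le M\le N^K$ and $M_*\le M\min(2/3,K/J)$.
\item[(A2)] At most $d$ columns of $F$ are nonzero on any one block, $p=o(M)$, and the singular values of $F$ lie in $[1,N^K]$.
\end{itemize}
The first part of (A2) holds for B-splines of fixed degree with a bounded number of knots per block. The polynomial upper bounds ensure that $O(\log N)$ bits per number are enough.

\subsection{Theory for Distributed Procedures}

\begin{proposition}[Efficiency of $\hpsi_k$]\label{p:upper}
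Fix $k$. Suppose that $M\ll n$, or that $k=1$ and $M_*+\log N\ll n$. Then $\liminf\eff(\hpsi_k)\ge\cE_k$. This remains true when each posted number is rounded to $O(\log N)$ bits.
\end{proposition}

The proof also shows that the Wald interval with variance
\begin{equation}\label{e:var}
\{1+T_k(1/\rho)^{-1}\}\,\|z\|^4\big/\{N z^\top\varphi_k(\hC_P)z\}
\end{equation}
has at least nominal asymptotic coverage. The main result is that these estimators cannot be improved in the worst case. It holds for every design and contrast satisfying our conditions.

\begin{theorem}[Efficiency Limit for Distributed Procedures]\label{t:dist}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $\min(b,N)\ll M$, $\log N\ll b$ and $M_*\ll N$, then $e_{\rm dist}(r,b)\to\cE_1$ for every sequence $r\ge1$.
\item[(b)] If $M\ll N$, $M\log N\ll b\ll M^2/J$ and $r$ is fixed, then $e_{\rm dist}(r,b)\to\cE_{2r}$.
\item[(c)] If $M\ll N$ and $(M^2/J)\log N\ll b$, then $e_{\rm dist}(r,b)\to1$ for every sequence $r\ge1$.
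\end{itemize}
\end{theorem}

Within the range of part (b), longer messages bring no gain and only further rounds help. Part (a) also covers records with $M\gg N$. There, treating the blocks as independent is optimal in the worst case however large the budget is. The next result places existing estimators on this scale.

\begin{proposition}[Efficiency Limit for Block Scores]\label{p:scores}
Suppose that an estimator depends on block $j$ only through the projections of the participants' outcomes onto a fixed subspace, and that the $J$ subspaces have total dimension $o(M)$. Then its worst-case efficiency is at most $\cE_1+o(1)$.
\end{proposition}

With the identity link and a constant variance function, the extended scores of quadratic inference functions are such projections, up to centering and scale. Proposition~\ref{p:scores} therefore applies to SCM when $J=o(M)$ and each block uses boundedly many basis functions and basis matrices. Table~\ref{tab} evaluates the limits. The ratio $\cE_2/\cE_1$ tends to four as $\rho\to1$.

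\begin{table}[ht]
\centering
\caption{Values of the limits \eqref{e:Ek}.}\label{tab}
\begin{tabular}{ccccc}
$\rho$ & Independent blocks, $\cE_1$ & One round, $\cE_2$ & Two rounds, $\cE_4$ & Three rounds, $\cE_6$\\ \hline
0.80 & 0.360 & 0.779 & 0.984 & 0.999\\
0.90 & 0.190 & 0.537 & 0.909 & 0.985\\
0.99 & 0.020 & 0.077 & 0.264 & 0.479
\end{tabular}
\end{table}

\subsection{Theory for Streaming Procedures}

A pass might appear stronger than a round, since each block can react to all earlier blocks. In the worst case it is not. Let $z_0=F(F^\top F)^{-1}c$ be the ordinary least squares weights, and assume:
\begin{itemize}
\item[(A3)] $p$ is fixed, $J\to\infty$, and for every sequence $M'=o(M)$ the first $M'$ time points carry a vanishing share of $\|z_0\|^2$.
\end{itemize}

\begin{theorem}[Efficiency Limit for Streaming Procedures]\label{t:stream}
Assume (A1)--(A3) and $M\ll N$, and fix $r$. Then
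\[
e_{\rm str}(r,s)\longrightarrow
\begin{cases}
\cE_1 & \text{if }\log N\ll s\ll M,\\
\cE_{2r} & \text{if }M\log N\ll s\ll M^2,\\
1 & \text{if }M^2\log N\ll s.
\end{cases}
\]
\end{theorem}

The covariances used to prove Theorems~\ref{t:dist} and~\ref{t:stream} have cross-block parts of high rank. For a single pass this is unnecessary.

\begin{theorem}[One Canonical Correlation]\label{t:rank}
Assume (A1)--(A3), $q=1$, $M\ll N$ and $M\log N\ll s\ll M^2$. Then $e_{\rm str}(1,s)\to\cE_2$ even if $\mathcal S_\rho$ is replaced by the matrices $I+\rho(w_1w_2^\top+w_2w_1^\top)$, where the unit vectors $w_1$ and $w_2$ are supported before and after some partition edge.
\end{theorem}

The lower bounds combine the van Trees inequality with two information inequalities. Lemma~\ref{l:chain} follows the round-by-round scheme for pointer chasing of \citet{nw}, with rotations as pointers and Wasserstein distance as the measure of progress. Its last step is an anti-concentration argument in the spirit of \citet{cr}. Placing the pointers in reverse order to defeat several passes is a familiar device \citep[see][]{go}. Lemma~\ref{l:score} is a many-block form of the Fisher information bound of \citet{hadar}, and uses their idea of conditioning on a common Gaussian component.

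\section{Discussion}\label{s:disc}

In the model studied here, the efficiency lost by partitioning has an avoidable part and an unavoidable part. The gap between $\cE_1$ and $\cE_2$ is avoidable: it is closed in one round by also posting $A_j\ty_j$. The gap between $\cE_2$ and one can be closed only with further rounds or with a quadratic number of bits. Under the conditions of Theorem~\ref{t:stream}, a record that is read once and discarded cannot be analyzed with uniformly full efficiency in subquadratic memory. These are worst-case statements, and they are compatible with the good performance of SCM under autoregressive and exchangeable correlation.

The impossibility results extend to any larger model that contains \eqref{e:model}. In particular, since $\cE_{2r}\to0$ as $\rho\to1$, no fixed number of rounds with $o(M^2)$ bits guarantees a positive efficiency when the dependence is unrestricted. Attainability is proved only for Gaussian errors, the identity link and baseline covariates, and for $r\ge2$ the estimator uses $\rho$. We have not determined the limits at the transitions between regimes, when $M/N$ has a positive finite limit, or for several rounds under dependence of bounded rank.

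\appendix

\section{Proof of Proposition~\ref{p:upper}}\label{a:upper}

The singular values of an $n\times l$ standard Gaussian matrix, $l\le n$, lie within $\sqrt l+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{ds}. Suppose that $M\ll n$. For any fixed $C$ there is then a sequence $\kappa\to0$ such that
\begin{equation}\label{e:good}
(1-\kappa)\Sigma\preceq\hS\preceq(1+\kappa)\Sigma
\end{equation}
outside an event of probability $N^{-C}$. Since $v(\Sigma)\ge(1-\rho)K^{-1}N^{-2K-1}$ and $|\hpsi_k-\psi|\le2$, that event is negligible for large $C$. Truncation can only reduce the error, so we ignore it from now on.

Condition on an $R$ satisfying \eqref{e:good}; it is independent of $y$. A statistic $w^\top\ty$ is unbiased exactly when $\tF^\top w=c$, that is, when $Pw=w$ and $z^\top w=\|z\|^2$. The weight vector $w$ of \eqref{e:est} satisfies both equations. The bounds \eqref{e:good} also hold for $\hD$ and $D$. Hence, on the range of $P$, the spectrum of $\hC_P$ lies within $o(1)$ of $[1-\rho,1+\rho]$. On this spectrum $\chi(\lambda)=\lambda\varphi_k(\lambda)$ satisfies $|\chi-1|\le\delta$, where $\delta=T_k(1/\rho)^{-1}+o(1)$.

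Let $\nu$ be the probability measure that gives each eigenpair $(\lambda,e)$ of $\hC_P$ on this range a mass proportional to $(z^\top e)^2/\lambda$. The minimum of $w'^\top\hC w'$ over unbiased weights $w'$ is $\|z\|^4/(z^\top\hC_P^{-1}z)$, so
\[
\frac{w^\top\hC w}{\min_{w'} w'^\top\hC w'}=\frac{\int\chi^2\,d\nu}{(\int\chi\,d\nu)^2}
\le\frac{2\int\chi\,d\nu-(1-\delta^2)}{(\int\chi\,d\nu)^2}\le\frac1{1-\delta^2}.
\]
By \eqref{e:good}, the conditional variance of $w'^\top\ty$ is $\{1+o(1)\}w'^\top\hC w'/N$, uniformly in $w'$. Its minimum over unbiased weights is $v(\Sigma)$. This proves the efficiency bound. The statistic $w^\top\ty$ is conditionally normal, and $\chi^2\le(1+\delta)\chi$ shows that its variance is at most $1+o(1)$ times \eqref{e:var}.

If $k=1$ and $M_*+\log N\ll n$, a union bound over blocks gives \eqref{e:good} for $\hD$ and $D$. The estimator does not involve $\hC$, so the same argument applies with $\hD^{-1/2}\Sigma\hD^{-1/2}$ in place of $\hC$.

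Outside a negligible event, all messages, intermediate quantities and inverses used in \eqref{e:est} have norms bounded by a power of $N$. The estimate is obtained by a bounded number of matrix products, inversions and sums over blocks. Rounding each message to a grid of mesh $N^{-C'}$, with $C'$ large, therefore changes it by $o\{v(\Sigma)^{1/2}\}$. Each number then takes $O(\log N)$ bits. \qed

\section{Two Information Inequalities}

We write $\|\cdot\|_2$ for the $L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, $\MI$ for mutual information in nats, and $\cW$ for the quadratic Wasserstein distance with Euclidean or Frobenius cost. The transcript $\Pi$ is the list of all messages. We use two standard facts.

First, in a deterministic procedure the inputs that produce a given initial part of the transcript form a product set. Independent inputs therefore stay independent given that part. If a party posts at most $b$ bits, then $\Pi$ takes at most $2^b$ values once the other inputs are fixed. It then carries at most $b\log2$ nats about that party's input.

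Second, let $\mu$ be the normalized volume on a compact connected manifold with Ricci curvature at least $\kappa>0$. Then
\begin{equation}\label{e:T2}
\cW(\nu,\mu)^2\le 2\KL(\nu\|\mu)/\kappa\quad\text{for every }\nu
\end{equation}
\citep{be,ov}. We may take $\kappa=m-2$ for the unit sphere of $\R^m$, and $\kappa=(m-2)/4$ for $SO(m)$ and $SO(m)^2$ \citep[Appendix F]{agz}. For $m\ge3$, the entries of a Haar element of $SO(m)$ are uncorrelated, with mean zero and variance $1/m$.

\begin{lemma}[Products of Rotations]\label{l:chain}
Let $U_0,\dots,U_{2r}$ be independent Haar elements of $SO(m)$, $m\ge3$. Put $G_t=(U_t,U_{2r-t})$ for $t<r$ and $G_r=U_r$. Given $\sigma$-fields $\cH_0,\dots,\cH_r$, let $\cG_t$ be generated by $\cH_t$ and $G_0,\dots,G_{t-1}$, and let $\nu_t$ be the conditional law of $G_t$ given $\cG_t$. Suppose that $G_0$ is independent of $\cH_0$ and that $\nu_t$ is $\cH_{t-1}$-measurable for $1\le t\le r$. Then for every fixed $m\times m$ matrix $B$,
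\[
\big\|\E\{\tr(U_{2r}\cdots U_0B)\mid\cH_r\}\big\|_2^2\le\frac{2\|B\|_F^2}{m}\left\{\frac{8r}{m(m-2)}\sum_{t=1}^r\MI(G_t;\cG_t)\right\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Take $\|B\|_F=1$. Put $B_{-1}=B$ and $B_t=U_tB_{t-1}U_{2r-t}$ for $0\le t<r$. Then
\[
Z:=\sqrt m\,\tr(U_{2r}\cdots U_0B)=\sqrt m\,\tr(U_rB_{r-1}),\qquad \E Z^2=1 .
\]
Let $\sigma$ be the law of $B_0$. Under $\sigma$ the $m^2$ entries are uncorrelated, with mean zero and variance $m^{-2}$. Define
\[
\delta_t^2=\E\,\cW\{\mathrm{Law}(B_t\mid\cH_t),\sigma\}^2,\qquad
\varepsilon_t^2=m^{-1}\,\E\,\cW(\nu_t,\mathrm{Haar})^2 .
\]
Then $\delta_0=0$, and \eqref{e:T2} gives $\varepsilon_t^2\le8\,\MI(G_t;\cG_t)/\{m(m-2)\}$. Let $\phi$ be an $\cH_{t-1}$-measurable $1$-Lipschitz function on matrices. An optimal conditional coupling and Minkowski's inequality give
\begin{equation}\label{e:replace}
\big|\,\|\phi(B_{t-1})\|_2-\|\phi(\bar B)\|_2\,\big|\le\delta_{t-1},
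\end{equation}
where $\bar B\sim\sigma$ is independent of $\cH_{t-1}$.

\emph{Step 1: $\delta_t\le\delta_{t-1}+\varepsilon_t$ for $1\le t<r$.} Let $\phi(X)$ be the $\cW$ distance from $\sigma$ to the law of $UXU'$, where $(U,U')\sim\nu_t$. This function is $1$-Lipschitz and $\cH_{t-1}$-measurable. The matrix $B_{t-1}$ is $\cG_t$-measurable, $\cH_t\subset\cG_t$, and $\cW^2$ is convex. Hence $\delta_t\le\|\phi(B_{t-1})\|_2$.

Couple $(U,U')$ optimally with a Haar pair $(V,V')$. For $X$ in the support of $\sigma$, the matrix $VXV'$ has law $\sigma$. Put $\gamma=\tr(V^\top U)/m$ and $\gamma'=\tr(V'^\top U')/m$, which are at most one. Then
\[
\int\|UXU'-VXV'\|_F^2\,d\sigma(X)=2-2\gamma\gamma'\le4-2\gamma-2\gamma'=\frac{\|U-V\|_F^2+\|U'-V'\|_F^2}{m}.
\]
Thus $\|\phi(\bar B)\|_2\le\varepsilon_t$, and \eqref{e:replace} completes the step.

\emph{Step 2: the middle rotation.} Define an operator $\Gamma$ on matrices by $\langle X,\Gamma X\rangle=m\Var\{\tr(UX)\}$, where $U\sim\nu_r$. Let $(\gamma_a,X_a)$ be its orthonormal eigenpairs, and couple $U$ optimally with a Haar element $V$. Since $\sqrt m\,\tr(VX_a)$ has standard deviation one,
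\[
\sum_a(\sqrt{\gamma_a}-1)^2\le m\sum_a\E\big([\tr\{(U-V)X_a\}]^2\mid\nu_r\big)=m\,\cW(\nu_r,\mathrm{Haar})^2 .
\]
Let $\Xi$ have eigenpairs $(\min(\sqrt{\gamma_a},1),X_a)$, and put $\phi(X)=\|\Xi X\|_F$. This function is $1$-Lipschitz and $\cH_{r-1}$-measurable. The last display gives $\E\|(I-\Xi)\bar B\|_F^2\le\varepsilon_r^2$, so $\|\phi(\bar B)\|_2\ge1-\varepsilon_r$. Also,
\[
\Var(Z\mid\cG_r)=\langle B_{r-1},\Gamma B_{r-1}\rangle\ge\phi(B_{r-1})^2 .
\]
With $\varepsilon=\sum_{t=1}^r\varepsilon_t$, Step 1 and \eqref{e:replace} now yield
\[
\E\Var(Z\mid\cH_r)\ge\E\Var(Z\mid\cG_r)\ge\{\max(1-\varepsilon,0)\}^2\ge1-2\varepsilon .
\]
Hence $\|\E(Z\mid\cH_r)\|_2^2\le2\varepsilon$, and $\varepsilon^2\le r\sum_t\varepsilon_t^2$ finishes the proof.
\end{proof}

\begin{lemma}[Cross-Block Scores]\label{l:score}
Let $\xi_1,\dots,\xi_n$ be independent $\cN(0,\Sigma)$ vectors with $\Sigma\succeq\lambda I$, $\lambda>0$. Let $\Pi$ be the transcript of a deterministic distributed procedure applied to them, with budget $b$ and any number of rounds. For a symmetric matrix $O$ with zero diagonal blocks, let
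\[
S_O=\tfrac12\sum_{i=1}^n\{\xi_i^\top\Sigma^{-1}O\Sigma^{-1}\xi_i-\tr(\Sigma^{-1}O)\}
\]
be the score for perturbing $\Sigma$ in the direction $O$. Then $\|\E(S_O\mid\Pi)\|_2^2\le2\lambda^{-2}\min(b,n)\|O\|_F^2$.
\end{lemma}

\begin{proof}
The bound with $n$ follows from $\E S_O^2=(n/2)\tr\{(\Sigma^{-1}O)^2\}$. For the bound with $b$, write $\xi_i=\xi_i'+\sqrt\lambda\,g_i$ with independent $\xi'_i\sim\cN(0,\Sigma-\lambda I)$ and $g_i\sim\cN(0,I)$. Given $\xi_i$, the vector $g_i$ has mean $\sqrt\lambda\,\Sigma^{-1}\xi_i$ and covariance $I-\lambda\Sigma^{-1}$. As $\tr O=0$, the variable $Q=\frac12\sum_ig_i^\top Og_i$ satisfies $\E(Q\mid\xi_1,\dots,\xi_n)=\lambda S_O$. By Jensen's inequality it is enough to show that $\|\E(Q\mid\Pi)\|_2^2\le2b\|O\|_F^2$ when the $\xi_i'$ are held fixed.

The input of block $j$ is then the vector $g^{(j)}$ of its coordinates of $g_1,\dots,g_n$. These inputs are independent, and remain so given $\Pi$. Let $\Gamma_j$ be the conditional covariance of $g^{(j)}$, and put $\bar O=I_n\otimes O$. Express $\bar O$ in eigenbases of the $\Gamma_j$, with eigenvalues $\gamma_a$. After centering each input at its conditional mean, the bilinear terms of $Q$ are uncorrelated with each other and with the linear terms. Hence $\Var(Q\mid\Pi)\ge\frac12\sum_{a,a'}\bar O_{aa'}^2\gamma_a\gamma_{a'}$. Using $1-x\le-\log x$,
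\[
\Var Q-\Var(Q\mid\Pi)\le\tfrac12\sum_{a,a'}\bar O_{aa'}^2(1-\gamma_a\gamma_{a'})\le\sum_j\tr\{(\bar O^2)_{jj}(-\log\Gamma_j)\}.
\]
Now $\E(-\log\Gamma_j)\succeq\E(I-\Gamma_j)\succeq0$. The trace of $\E(-\log\Gamma_j)$ is at most $2\,\MI(g^{(j)};\Pi)\le2b$, because the Gaussian law maximizes entropy for a given covariance. Taking expectations and using $\E Q=0$,
\[
\|\E(Q\mid\Pi)\|_2^2\le2b\sum_j\|(O^2)_{jj}\|_{\rm op}\le2b\|O\|_F^2 .\qedhere
\]
\end{proof}

\section{A Least Favorable Family}\label{a:family}

We work with the rows defined in Section~\ref{ss:local}. This loses no generality, because each block can undo the transformation.

\paragraph{A tridiagonal matrix.} Fix $k\ge1$. Let $d_0=d_k=1$ and $d_\ell=2$ for $0<\ell<k$. Let $\Lambda$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$ with unit diagonal and $\Lambda_{\ell-1,\ell}=-\rho(d_{\ell-1}d_\ell)^{-1/2}$. The matrix $(I-\Lambda)/\rho$ is similar to a stochastic matrix, so the spectrum of $\Lambda$ lies in $[1-\rho,1+\rho]$. Write $\Lambda=LL^\top$ for its Cholesky factorization, in which $L$ is lower bidiagonal. Put $\alpha=L^{-1}e_0$ and $\omega=\|\alpha\|^2=(\Lambda^{-1})_{00}\ge1$. We claim that
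\begin{equation}\label{e:share}
\alpha_k^2=\omega(1-\cE_k).
\end{equation}
By the Chebyshev recurrence, $\Lambda$ maps the vector with entries $\sqrt{d_\ell}\,T_{k-\ell}(1/\rho)$ to a multiple of $e_0$. Hence $(\Lambda^{-1})_{k0}=\omega/T_k(1/\rho)$, and symmetry gives $(\Lambda^{-1})_{kk}=\omega$. Triangularity of $L$ gives $(\Lambda^{-1})_{k0}=\alpha_k/L_{kk}$ and $(\Lambda^{-1})_{kk}=L_{kk}^{-2}$. These four identities imply \eqref{e:share}.

\paragraph{Chains.} A \emph{chain} is a list of $k+1$ orthogonal $m$-dimensional subspaces of $\R^M$, called nodes $0,\dots,k$, each with an orthonormal basis. Draw independent Haar elements $U_0,\dots,U_k$ of $SO(m)$, common to all rows. Generate the errors of row $i$ on the nodes from independent vectors $g_{i\ell}\sim\cN(0,I_m)$ by
\begin{equation}\label{e:ma}
\epsilon_{i0}=U_0^\top g_{i0},\qquad \epsilon_{i\ell}=L_{\ell,\ell-1}U_\ell\,g_{i,\ell-1}+L_{\ell\ell}\,g_{i\ell}\quad(1\le\ell\le k).
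\end{equation}
Once the $g_{i\ell}$ are fixed, the data on node $\ell$ depend only on $U_\ell$. With $V_\ell=U_\ell\cdots U_0$,
\begin{equation}\label{e:gauge}
(\epsilon_{i0},V_1^\top\epsilon_{i1},\dots,V_k^\top\epsilon_{ik})=(L\otimes I_m)(V_0^\top g_{i0},\dots,V_k^\top g_{ik}).
\end{equation}
Given the rotations, the covariance on the chain is thus $\Lambda\otimes I_m$ up to a change of basis within nodes $1,\dots,k$.

We use one chain, or two independent chains with mutually orthogonal nodes. Errors orthogonal to all nodes are independent standard normal. Nodes $1,\dots,k$ may themselves be random. We require the following.
\begin{itemize}
\item[(C1)] The blocks are merged into groups so that each node lies within one group and consecutive nodes lie in different groups.
\item[(C2)] Nodes $1,\dots,k$ are orthogonal to all columns of $F_1,\dots,F_q$.
\item[(C3)] The share $\tau$ of $\|z_0\|^2$ that lies outside the nodes numbered $0$ tends to zero.
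\end{itemize}
By (C1), the covariance within each group is the identity. Hence $D=I$ and $\Sigma\in\mathcal S_\rho$.

Let $h$ be the unit vector along $(F^\top F)^{-1}c$, and take $\theta=\vartheta h$ with $|\vartheta|\le1$. Put $f=\sqrt N Fh$, so that $\|f\|^2\ge N$. For a given chain, let $f_u\in\R^m$ be the coordinates of $\sqrt NF_uh$ on node $0$, and define
\[
H=\sum_{u=1}^q g_{uk}^\top U_k\cdots U_0f_u .
\]

\begin{lemma}[Reduction]\label{l:reduce}
Consider one of the classes of procedures in Section~\ref{s:setup}, and let $\Pi$ be a list of messages or states that determines the estimate. Suppose that $\sum_{\rm chains}\|\E(H\mid\Pi)\|_2\le\Delta\|f\|$ for every $\vartheta$ and every deterministic procedure in the class. Then every procedure in the class satisfies
\[
\eff\le\Big(\tau+\frac{1-\tau}{\omega}\Big)\Big[\big\{\sqrt{\tau+(1-\tau)\omega\cE_k}+\sqrt\omega\,\Delta\big\}^2+\frac{\pi^2}{N}\Big].
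\]
In particular, $\eff\le\cE_k+o(1)$ if $\Delta\to0$.
\end{lemma}

\begin{proof}
By (C2), adding vectors in nodes $1,\dots,k$ to the weights $z_0$ preserves unbiasedness. By \eqref{e:gauge}, the best addition divides the variance contributed by node $0$ by $\omega$. Since $\|z_0\|^2/N=(c^\top h)^2/\|f\|^2$, every $\Sigma$ in the family satisfies
\begin{equation}\label{e:oracle}
v(\Sigma)\le\{\tau+(1-\tau)/\omega\}\,(c^\top h)^2/\|f\|^2 .
\end{equation}
Let $S$ be the score for $\vartheta$ when $\Sigma$ is known. By \eqref{e:gauge}, a chain contributes $\sum_{\ell}\alpha_\ell\sum_u g_{u\ell}^\top V_\ell f_u$ to $S$. Separating the terms with $\ell=k$ and using \eqref{e:share},
\[
S=S'+\alpha_k\sum_{\rm chains}H,\qquad \|S'\|_2^2=\{\tau+(1-\tau)\omega\cE_k\}\|f\|^2 .
\]
After averaging over the random covariance, the law of $\Pi$ is a smooth family in $\vartheta$ on a finite set. Its Fisher information is $\mathcal I(\vartheta)=\|\E(S\mid\Pi)\|_2^2\le(\|S'\|_2+\sqrt\omega\,\Delta\|f\|)^2$.

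Under the prior density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$, the van Trees inequality \citep{gl} bounds the Bayes risk for $\psi=\vartheta c^\top h$ from below by $(c^\top h)^2/(\sup_\vartheta\mathcal I(\vartheta)+\pi^2)$. The Bayes risk of a randomized procedure is an average of Bayes risks of deterministic ones, so the resulting bound holds for it as well. Comparison with \eqref{e:oracle} proves the lemma.
\end{proof}

\section{Proofs for Distributed Procedures}

Since $M_*\le2M/3$, the blocks can be merged into two groups with at least $M/3$ time points each. Let $m=\lfloor M/(3k+3)\rfloor$, so that $m\ge pq$ for large $N$. In each group choose $k+1$ orthogonal $m$-dimensional subspaces, the first of which contains that group's part of every column of $F_1,\dots,F_q$. Form two chains that start at these two subspaces and alternate between the groups. Then (C1)--(C3) hold with $\tau=0$.

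\begin{proof}[Proof of Theorem~\ref{t:dist}(b)]
Choose $n$ with $M\ll n\le N-q$ and $n\log N\ll b$. Each block posts $O(n)$ numbers to compute $\hpsi_{2r}$, so Proposition~\ref{p:upper} gives attainability.

For the converse take $k=2r$ and fix one chain. Condition on all the standard normal variables and on the rotations of the other chain. One group's data are now a function of the even-numbered rotations, and the other group's data are a function of the odd-numbered ones. Let $X_t$ be the list of rotations whose index has the parity of $t$, and let $\Pi_t$ be the transcript of the first $t$ rounds. Let $\cH_t$ be generated by $X_{t+1}$ and $\Pi_t$.

We check the hypotheses of Lemma~\ref{l:chain}. The pair $G_0$ is independent of $\cH_0$, which is generated by $X_1$. By the product property, conditioning on $\cG_t$ affects $X_t$ in only two ways. It fixes those of $G_0,\dots,G_{t-1}$ that belong to $X_t$. It also restricts $X_t$ to the inputs that produce this group's messages in rounds $1,\dots,t$, given $\Pi_{t-1}$. Because the messages in a round are simultaneous, both restrictions are determined by $(X_t,\Pi_{t-1})$. Thus $\nu_t$ is $\cH_{t-1}$-measurable. The chain rule within each parity gives
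\[
\sum_{t=1}^r\MI(G_t;\cG_t)\le\sum_{t=0}^r\MI(G_t;\Pi\mid X_{t+1},G_0,\dots,G_{t-1})=\MI(X_0;\Pi\mid X_1)+\MI(X_1;\Pi\mid X_0),
\]
and the right side is at most $Jb\log2$.

Apply Lemma~\ref{l:chain} with $B=\sum_uf_ug_{uk}^\top$, for which $\E\|B\|_F^2=m\sum_u\|f_u\|^2$, and remove the conditioning by Jensen's inequality. For $m\ge6$ this gives $\|\E(H\mid\Pi)\|_2^2\le6m^{-1}\sqrt{rJb}\,\sum_u\|f_u\|^2$. Summing over the two chains and using Lemma~\ref{l:reduce},
\[
e_{\rm dist}(r,b)\le\Big\{\cE_{2r}^{1/2}+\big(12\sqrt{rJb}/m\big)^{1/2}\Big\}^2+\pi^2/N .
\]
The right side tends to $\cE_{2r}$ when $Jb\ll M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dist}(a)]
The estimator $\hpsi_1$ with $n=N-q$ needs $O(1)$ numbers from each block, which gives attainability.

For the converse take $k=1$ and fix one chain. Write $V=U_1U_0$ and $\varsigma=(1-\rho^2)^{1/2}$. Then $V$ is Haar and independent of the $\epsilon_{i0}$, and
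\[
\epsilon_{i1}=-\rho V\epsilon_{i0}+\varsigma g_{i1},\qquad H=\sum_{u\le q}g_{u1}^\top Vf_u .
\]
Define the antisymmetric matrix $\Omega=m^{-1}\sum_{u\le q}(f_u\epsilon_{u0}^\top-\epsilon_{u0}f_u^\top)$. For fixed $\vartheta$ it is a function of the data, and $\E\|\Omega\|_F^2\le4\|f\|^2/m$. The variables $\epsilon_{u0}^\top\epsilon_{u'0}/m$ are within $O(m^{-1/2})$ of the entries of $I_q$ in $L^2$. Also $\E\|\epsilon_{u0}f_u^\top\epsilon_{u'0}\|^2=O(m\|f\|^2)$. Hence $\sum_u\E\|\Omega\epsilon_{u0}-f_u\|^2=O(\|f\|^2/m)$, and
\begin{equation}\label{e:Hprime}
H'=\sum_{u\le q}g_{u1}^\top V\Omega\,\epsilon_{u0}\qquad\text{satisfies}\qquad\|H-H'\|_2^2=O(\|f\|^2/m).
\end{equation}

Fix the data. By invariance of Haar measure, the integral over $V$ of the likelihood at $Ve^{t\Omega}$ does not depend on $t$. The derivative of the log-likelihood at $t=0$ therefore has conditional mean zero given the data. This derivative is
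\[
-\frac{\rho}{\varsigma}\sum_{i=1}^Ng_{i1}^\top V\Omega\,\epsilon_{i0}=-\frac{\rho}{\varsigma}H'+S_O .
\]
Here $S_O$ is the covariance score of rows $q+1,\dots,N$, and $O$ consists of $-\rho V\Omega$ and its transpose, placed between nodes $1$ and $0$. It follows that $\E(H'\mid\Pi)=(\varsigma/\rho)\E(S_O\mid\Pi)$.

Condition on all rotations and on the first $q$ rows. Then $O$ is fixed, has zero diagonal blocks, and satisfies $\|O\|_F^2=2\rho^2\|\Omega\|_F^2$. Lemma~\ref{l:score} with $\lambda=1-\rho$, Jensen's inequality and \eqref{e:Hprime} give
\[
\|\E(H\mid\Pi)\|_2^2=O\big[\{1+\min(b,N)\}\|f\|^2/M\big]=o(\|f\|^2).
\]
Lemma~\ref{l:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dist}(c)]
Choose $n$ with $M\ll n\le N-q$ and $nM_*\log N\ll b$. Each block posts its part of $R$ and $y$, and GLS is computed with $\hS$. By \eqref{e:good} its conditional variance is $\{1+o(1)\}v(\Sigma)$. Truncation and rounding are handled as in Appendix~\ref{a:upper}. The van Trees inequality at $\Sigma=I$ shows that no estimator has efficiency above $1+\pi^2/N$.
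\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:scores}]
Take $k=1$, and choose the two nodes numbered $0$ so that they also contain the given subspaces. The estimator then depends only on the data on these nodes. Those data are Gaussian with identity covariance and have Fisher information $\|f\|^2$. The van Trees inequality and \eqref{e:oracle} give $\eff\le(1+\pi^2/N)/\omega$, and $1/\omega=1-\rho^2$.
\end{proof}

\section{Proofs for Streaming Procedures}

\begin{proof}[Proof of Theorem~\ref{t:stream}]
For attainability, keep running sums of the rounded messages. As $p$ is fixed, this takes $O(1)$ numbers for $\hpsi_1$ and $O(n)$ numbers for $\hpsi_{2r}$. In the third regime, store $R$ and $y$, which takes $O(nM)$ numbers. Letting $n/M$ diverge slowly enough meets each memory bound. The converse in the third regime is that of Theorem~\ref{t:dist}(c).

By (A1) and (A3), $M_*=o(M)$. For the converse in the first regime, merge the blocks into an early and a late group with at least $M/3$ time points each. A streaming procedure is a distributed procedure for these two groups, with $2r$ rounds and $b=rs\ll M$. The converse proof of Theorem~\ref{t:dist}(a) applies unchanged.

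In the second regime take $k=2r$, and choose $m$ with $\sqrt s\ll m\ll M$. From the start of the record, form $r$ consecutive groups labeled $r,r-1,\dots,1$, each with between $2m+pq$ and $2m+pq+M_*$ time points. The rest of the record is group $0$. Use one chain, with nodes $t$ and $2r-t$ in group $t$. Let node $0$ contain the part in group $0$ of every column of $F_1,\dots,F_q$, and take the other nodes orthogonal to those columns. Then (C1) and (C2) hold, and (C3) follows from (A3).

Condition on all the standard normal variables, so that the data of group $t$ are a function of $G_t$. Regard the state at the end of a group as that group's message, and let $\Pi$ list these messages. For $t<r$, let $\cH_t$ be generated by the messages that precede the message of group $t$ in pass $t+1$. Let $\cH_r$ be generated by $\Pi$.

The pair $G_0$ is independent of $\cH_0$, because group $0$ has not yet been read. By the product property, $\nu_t$ is determined by the messages up to and including that of group $t$ in pass $t$. These messages generate $\cH_{t-1}$. Finally, $\MI(G_t;\cG_t)\le rs\log2$. Lemma~\ref{l:chain}, with $B$ as before, gives $\|\E(H\mid\Pi)\|_2^2=O(\sqrt s\,\|f\|^2/m)=o(\|f\|^2)$. Lemma~\ref{l:reduce} completes the proof.
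\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
The restricted class is contained in $\mathcal S_\rho$, so attainability follows from Theorem~\ref{t:stream}.

For the converse, take the groups and nodes of the preceding proof with $r=1$. Let $e_1,\dots,e_m$ be the basis of node $1$, which lies in the early group. Let $\mathcal L$ denote node $2$, which lies in the late group. Draw $\iota$ uniformly from $\{1,\dots,m\}$ and, independently, $w$ uniformly from the unit sphere of $\mathcal L$. Let $\bar z$ be the unit vector along the late part of $z_0$.

Now use instead the chain with one-dimensional nodes spanned by $\bar z$, $e_\iota$ and $w$, for which all $U_\ell=1$. It satisfies (C1)--(C3). Its covariance has the stated form, with $w_1=-e_\iota$ and $w_2=(\bar z+w)/\sqrt2$. Let $\xi$ be the projection of row $1$ onto $\mathcal L$, and put $\zeta=w^\top\xi$ and $\mu=L_{21}g_{11}$. Then $H=f_1g_{12}$, where $g_{12}=(\zeta-\mu)/L_{22}$ and $L_{22}<1$. By Lemma~\ref{l:reduce}, it suffices to show that $\|\E(g_{12}\mid\Pi)\|_2\to0$ uniformly.

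Let $\Pi_1$ be the state after the early group. Let $\xi^\perp$ be the part of row $1$ orthogonal to $\mathcal L$, and let $Z$ be the late part of rows $2,\dots,N$. Put $\cV=(\iota,\xi^\perp,Z,\Pi_1)$. For fixed $\vartheta$, the variable $\mu$ is a function of $\cV$, and $\Pi$ is a function of $(\cV,\xi)$.

\emph{Step 1: $\cV$ carries little information about $w$.} Let $X_l$ be the vector of $e_l$-coordinates of rows $2,\dots,N$. The triple $(\iota,\xi^\perp,Z)$ is independent of $w$. Given $(\iota,\xi^\perp,X_\iota)$, the pair $(w,Z)$ is independent of the early data. Therefore
\[
\MI(w;\cV)=\MI(w;\Pi_1\mid\iota,\xi^\perp,Z)\le\MI(w,Z;\Pi_1\mid\iota,\xi^\perp)\le\MI(X_\iota;\Pi_1\mid\iota,\xi^\perp).
\]
The early data are standard normal and independent of $\iota$, and $\Pi_1$ depends on $\xi^\perp$ only through its early part $\xi^{\rm e}$. The last term thus equals $m^{-1}\sum_l\MI(X_l;\Pi_1\mid\xi^{\rm e})$. It is at most $(s\log2)/m$ because the $X_l$ are independent. By \eqref{e:T2}, there is a uniform unit vector $\bar w$ in $\mathcal L$, independent of $\cV$, with
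\[
\E\|w-\bar w\|^2\le\frac{2s\log2}{m(m-2)}\longrightarrow0 .
\]

\emph{Step 2: change of measure.} Let $\mathbb Q$ be the law under which $(\cV,w,\bar w)$ is unchanged and $\xi$ is an independent standard normal vector in $\mathcal L$. The true law of $(\cV,w,\xi)$ has density $\varrho_\mu(\zeta)$ with respect to $\mathbb Q$, where $\varrho_\mu$ is the ratio of the $\cN(\mu,L_{22}^2)$ and $\cN(0,1)$ densities. Put $\phi_\mu(x)=\varrho_\mu(x)(x-\mu)/L_{22}$. For any constant $\mu_0$, Bayes' formula gives
\[
\E\big[\,|\E(g_{12}\mid\cV,\xi)|\,;\,|\mu|\le\mu_0\big]=\E_{\mathbb Q}\big[\,|\E_{\mathbb Q}\{\phi_\mu(\zeta)\mid\cV,\xi\}|\,;\,|\mu|\le\mu_0\big].
\]
Since $L_{22}<1$, the functions $\phi_\mu$ with $|\mu|\le\mu_0$ are uniformly bounded and uniformly Lipschitz. Each has mean zero under $\cN(0,1)$. Under $\mathbb Q$ we have $\E_{\mathbb Q}(\zeta-\bar w^\top\xi)^2=\E\|w-\bar w\|^2\to0$. Given $(\cV,\xi)$, the variable $\bar w^\top\xi$ is distributed as $\|\xi\|$ times a coordinate of a uniform unit vector, and this law converges to $\cN(0,1)$ in probability. The right side of the display therefore tends to zero.

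The laws of $\mu$ and $g_{12}$ are fixed Gaussian laws. Letting $\mu_0\to\infty$ shows that $\E(g_{12}\mid\cV,\xi)\to0$ in $L^1$, and the bounded fourth moment gives convergence in $L^2$. None of the bounds depends on $\vartheta$ or on the procedure.
\end{proof}

\end{document}
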